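\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}
\title{Sharp Incubation Times for Social Norm Diffusion\\ on Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Cianfanelli, Como and Mei showed that, in a well-mixed population of non-supporters, silent supporters and vocal advocates, an outbreak launched at distance $\varepsilon$ from the critical curve is preceded by an incubation period of order at least $\varepsilon^{-1/2}$. We determine this period for the extension of their model to any finite strongly connected network of heterogeneous communities, assuming that the system is bistable and that every link that mobilizes also persuades. Every trajectory converges, and a smooth hypersurface with strictly positive normal separates stagnation from outbreak. Along any smooth family of initial conditions leaving this hypersurface transversally on the outbreak side, the incubation time has an asymptotic expansion to all orders in $\sqrt\varepsilon$. Its leading term is $\pi\sqrt{2/(\kappa\Delta\varepsilon)}$, where $\kappa$ and $\Delta$ are computed from the critical trajectory. For a stochastic population of size $N$ with fixed community shares, started within $O(N^{-1/2})$ of a point of the hypersurface, we find the limiting outbreak probability. Given an outbreak, the incubation time divided by $N^{1/4}$ has an explicit limit law.
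\end{abstract}

\section{Introduction}

\subsection{Background}
A new norm can gain private acceptance long after public discussion of it has faded, and then return abruptly \cite{kuran}. Wang, Cianfanelli, Como and Mei \cite{wang} reproduced this pattern with the planar system
\begin{equation}\label{eq:scalar}
\dot x=(1-x)y,\qquad \dot y=\beta(x-y)y-\gamma y,
\end{equation}
where $x$ is the fraction of supporters and $y\le x$ is the fraction of vocal advocates. For $\beta>\gamma$ they identified the curve that separates stagnation from outbreak \cite[Theorem 5.2]{wang}. They also proved that a trajectory lying $\varepsilon$ above this curve incubates for at least a constant times $\varepsilon^{-1/2}$ \cite[Theorem 5.3]{wang}.

That estimate is one-sided, and its proof uses a closed-form invariant of motion of \eqref{eq:scalar}. Heterogeneous networks, for which no such formula is known, are proposed in \cite{wang} as a direction for future work. Here we find the exact asymptotic length of the incubation period on such networks, and we show how a finite population limits it.

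\subsection{Literature Review}
The closest relative of \eqref{eq:scalar} is the SIRI reinfection model. In the well-mixed case, Pagliara, Dey and Leonard \cite{pdl} proved that it can be bistable and that an epidemic can resurge after an arbitrarily long pause. Pagliara and Leonard \cite{pl} studied its network version. They determined the stability of its equilibria, identified the bistable regime and described a critical manifold of initial conditions. They analyze resurgence on regular digraphs with homogeneous rates, by reduction to the well-mixed case. We know of no earlier estimate of the resurgence time on a general network. Two-stage contagion with demographic turnover is studied in \cite{katriel}.

Several ideas used below are classical. The inverse square root law for passage through a saddle-node bottleneck is familiar from the theory of intermittency \cite{pm}. Dividing a vector field by a function that vanishes on its manifold of equilibria is a device from the theory of bifurcation without parameters \cite{fla}. Unordered basin boundaries are a standard feature of monotone systems \cite{smith,jlz}. We combine these ideas with center manifold reduction \cite{sstc}.

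For finite populations, Choi, Lee, Kert\'esz and Kahng \cite{choi} studied the latent period of a two-step contagion on random graphs. A heuristic argument, in which a Gaussian fluctuation sets the width of a bottleneck, suggests the scale $N^{1/4}$. Their simulations give slightly larger exponents, and they leave the limit open. For bootstrap percolation on $G_{n,p}$, a Gaussian critical window and a bottleneck in the number of generations were established in \cite{jltv}. Our last theorem makes the mechanism of \cite{choi} rigorous for the present model. It concerns limit laws, whereas \cite{choi} measures means in other models.

\subsection{Statement of Contribution}
We work on a finite strongly connected network in the bistable regime, under the sign conditions of Assumption~\ref{ass}. This class contains \eqref{eq:scalar} with $\beta>\gamma$. It also contains the bistable network SIRI model when reinfection rates dominate infection rates, strictly on at least one link of each node. We obtain three results.

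First, every trajectory converges, and the two possible outcomes are separated by a smooth hypersurface $\Sigma$ whose normal is strictly positive (Theorem~\ref{thm:asym}). This extends \cite[Theorem 5.2]{wang} to networks.

Second, we replace the lower bound of \cite[Theorem 5.3]{wang} by a complete asymptotic expansion, valid along every smooth family that leaves $\Sigma$ transversally toward outbreak (Theorem~\ref{thm:main}). The exponent $1/2$ is the same on all these networks, the leading constant is explicit, and no logarithmic terms occur. We also find the limiting shape of the advocacy curve during incubation. For \eqref{eq:scalar}, we give the exact constant for the time interval estimated in \cite{wang} (Corollary~\ref{cor}).

Third, for a population of $N$ individuals with fixed community shares, started within $O(N^{-1/2})$ of a point of $\Sigma$, we determine the limiting outbreak probability and the conditional limit law of the incubation time on the scale $N^{1/4}$ (Theorem~\ref{thm:finite}).

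All three rest on a local invariant of motion, which we construct without solving the equations, and on a formula showing that its gradient on $\Sigma$ is strictly positive.

\subsection{Organization}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:basic} treats monotonicity and equilibria. Section~\ref{sec:H} constructs the invariant of motion. Section~\ref{sec:beh} contains the three theorems, and Section~\ref{sec:concl} concludes. A normal form lemma is proved in the Appendix.

\section{Model Set-up and Notations}\label{sec:model}
Inequalities between vectors or matrices are entrywise, and $a\gg0$ means that all entries of $a$ are positive. We write $[a]$ for the diagonal matrix with diagonal $a$, $\one$ for the vector of ones, and $|\cdot|$ for the Euclidean norm. The letters $K,c$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Kg$.

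The population consists of $n\ge1$ communities with shares $\rho\gg0$, $\one^\top\rho=1$. In community $i$, a fraction $x_i$ supports the norm and a fraction $y_i\le x_i$ advocates it. The dynamics involve nonnegative $n\times n$ matrices $A,B,C$ and $\Gamma=[\gamma]$, with $\gamma\gg0$.

\paragraph{1) Persuasion.} A non-supporter in community $i$ adopts the norm at rate $(Ay)_i$. A part $(Cy)_i$ of this rate produces an advocate at once, and the rest produces a silent supporter.

\paragraph{2) Mobilization and fatigue.} A silent supporter becomes an advocate at rate $(By)_i$, and an advocate falls silent at rate $\gamma_i$.

\medskip
The state $z=(x,y)$ therefore obeys
\begin{equation}\label{eq:sys}
\dot x=[\one-x]Ay,\qquad \dot y=[x-y]By+[\one-x]Cy-\Gamma y .
\end{equation}
We denote the flow by $\phi_t$. The second equation can be written as
\[
\dot y=M(x)y-[y]By,\qquad M(x)=C+[x](B-C)-\Gamma .
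\]
Let $\lambda(x)$ be the largest real part of an eigenvalue of $M(x)$. The following is assumed throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $B$ is irreducible, and $A_{ij}>0$ whenever $B_{ij}>0$.
\item $C\le A$, $C\le B$, and $B-C$ has no zero row.
\item $\lambda(0)<0<\lambda(\one)$.
\end{enumerate}
\end{assumption}

The choice $C=0$ gives the direct network extension of \eqref{eq:scalar}. In that case (ii) and $\lambda(0)<0$ hold for every irreducible $B\neq0$. The choice $C=A$ gives the network SIRI model of \cite{pl}, with susceptible fractions $\one-x$, infected fractions $y$, infection matrix $A$ and reinfection matrix $B$.

For $x\ge0$ the matrix $M(x)$ is Metzler, that is, its off-diagonal entries are nonnegative. Hence $\lambda$ is continuous and non-decreasing. For $x\gg0$ the matrix is also irreducible. By the Perron--Frobenius theorem, $\lambda(x)$ is then a simple eigenvalue, with left and right eigenvectors $\ell(x),v(x)\gg0$, normalized by $\one^\top v=\ell^\top v=1$. On this set $\lambda$ is smooth and $\partial_i\lambda=\ell_i\,((B-C)v)_i>0$.

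\section{Basic Properties: Equilibrium Points and Their Stability}\label{sec:basic}
Let $\X=\{(x,y):0\le y\le x\le\one\}$ and $\X_+=\{(x,y)\in\X:y\ne0\}$. Both sets are convex.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item $\X$ is positively invariant, and $x(t)$ is non-decreasing.
\item If $z\in\X_+$, then $y(t)\gg0$ for all $t>0$.
\item $D\phi_t(z)\ge0$ for $z\in\X$ and $t\ge0$, so the flow preserves the order on $\X$. If $z\in\X_+$ and $t>0$, then the $n\times2n$ matrix $\partial y(t)/\partial z$ has no zero column.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) On $\X$ we have $\dot x\ge0$. Moreover, $\dot y_i\ge0$ where $y_i=0$, and $\dot x_i=0$ where $x_i=1$. Where $x_i=y_i$, we have $\dot x_i-\dot y_i=(1-x_i)((A-C)y)_i+\gamma_iy_i\ge0$. Thus the field never points out of the polytope $\X$.

(ii) Since $\dot y_j\ge-Ky_j$, a positive coordinate stays positive. Suppose that $y_j>0$ on $(0,\infty)$ and $B_{ij}>0$, so that also $A_{ij}>0$. A zero of $x_i$ at a time $t>0$ would give $\dot x_i(t)>0$, which is impossible for a nonnegative function. So $x_i>0$ on $(0,\infty)$. Likewise, a zero of $y_i$ would give $\dot y_i\ge x_iB_{ij}y_j>0$. The claim follows by irreducibility.

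(iii) The Jacobian
\begin{equation}\label{eq:J}
J(z)=\begin{pmatrix}-[Ay]&[\one-x]A\\ [(B-C)y]&\ M(x)-[y]B-[By]\end{pmatrix}
\end{equation}
is Metzler on $\X$. Hence $D\phi_t(z)$ is nonnegative with positive diagonal, and in particular $\partial y_i(t)/\partial y_i(0)>0$. The entry $f=\partial y_i(t)/\partial x_i(0)$ satisfies
\[
\dot f\ge-Kf+((B-C)y)_i\,\frac{\partial x_i(t)}{\partial x_i(0)} .
\]
The last term is positive for $t>0$ by (ii), so $f>0$.
\end{proof}

Every point with $y=0$ is an equilibrium. On the invariant face $x=\one$, system \eqref{eq:sys} is the network SIS model $\dot y=[\one-y]By-\Gamma y$. Since $B$ is irreducible and $\lambda(\one)>0$, this model has an equilibrium $y^*\gg0$ that attracts every nonzero point of $[0,1]^n$ \cite{ly}. For $C=A$, the first two items below appear in \cite{pl}.

\begin{proposition}\label{prop:eq}
\begin{enumerate}
\item If $\xi\in[0,1]^n$ and $\lambda(\xi)<0$, then $(\xi,0)$ is stable in $\X$. Every trajectory in $\X$ that starts sufficiently near it converges to some $(\xi',0)$ with $\lambda(\xi')<0$.
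\item The equilibrium $(\one,y^*)$ is asymptotically stable.
\item Every trajectory in $\X_+$ converges, either to $(\one,y^*)$ or to a point $(\xi,0)$ with $\xi\gg0$ and $\lambda(\xi)\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) As $M(\xi)$ is Metzler and Hurwitz, there is $\omega\gg0$ with $\omega^\top M(\xi)\ll0$. On a small closed ball around $\xi$ we have $\lambda(x)<0$ and $\omega^\top M(x)\le-c\,\omega^\top$. While $x(t)$ is in this ball, $\omega^\top y(t)\le e^{-ct}\omega^\top y(0)$, and hence $|x(t)-x(0)|\le K|y(0)|$. A trajectory starting near $(\xi,0)$ thus never leaves the ball, and it converges.

(ii) The matrix $J(\one,y^*)$ is block triangular. Its first diagonal block is $-[Ay^*]$. Its second is Metzler and maps $y^*$ to $-[By^*]y^*\ll0$. Both are therefore Hurwitz.

(iii) By Proposition~\ref{prop:basic}, $x(t)$ increases to some $\xi\gg0$. If $\lambda(\xi)>0$, put $\ell=\ell(\xi)$. Then $\ell^\top\dot y\ge\frac12\lambda(\xi)\ell^\top y$ whenever $t$ is large and $|y|$ is small, so $y(t)$ does not tend to $0$.

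Suppose that $\xi_i<1$ for some $i$. Then $(Ay)_i$ is integrable on $[0,\infty)$, and so is some $y_j$. For $t\ge1$ we have $\dot y_j\ge x_j(1)B_{jk}y_k-Ky_j$, so $y_k$ is integrable whenever $B_{jk}>0$. By irreducibility $y$ is integrable. As $\dot y$ is bounded, $y(t)\to0$, and consequently $\lambda(\xi)\le0$.

Suppose instead that $\xi=\one$. Then the $\omega$-limit set contains a point $(\one,\bar y)$ with $\bar y\ne0$. Being closed and invariant, it contains $(\one,y^*)$, and (ii) gives convergence.
\end{proof}

\begin{definition}
The \emph{outbreak set} $\X_o$ consists of the points of $\X_+$ attracted to $(\one,y^*)$. The \emph{stagnation set} $\X_s$ and the \emph{critical set} $\Sigma$ consist of the points of $\X_+$ whose limit $(\xi,0)$ satisfies $\lambda(\xi)<0$ and $\lambda(\xi)=0$, respectively.
\end{definition}

By Proposition~\ref{prop:eq}, these sets partition $\X_+$, and $\X_s,\X_o$ are nonempty and relatively open. Since $\X_+$ is connected, $\Sigma\neq\emptyset$. A point of $\X_+$ with $\lambda(x)>0$ lies in $\X_o$. So does any point of $\X$ that dominates a point of $\X_o$.

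\begin{definition}
Fix $\theta<1$ larger than $\max\{\rho^\top x:x\in[0,1]^n,\ \lambda(x)\le0\}$. The \emph{incubation time} of $z\in\X_+$ is
\[
T(z)=\inf\{t\ge0:\rho^\top x(t)\ge\theta\}.
\]
\end{definition}

Such a $\theta$ exists because $\lambda(\one)>0$. The time $T$ is finite exactly on $\X_o$, and it is locally bounded there by continuity of the flow. The leading terms found below do not depend on $\theta$.

\section{Invariant of Motion}\label{sec:H}
Let $\xi\in(0,1]^n$ satisfy $\lambda(\xi)=0$, and write $\ell=\ell(\xi)$, $v=v(\xi)$. Define
\begin{equation}\label{eq:kappa}
\kappa=\nabla\lambda(\xi)^\top[\one-\xi]Av=\sum_{i=1}^n\ell_i\,(1-\xi_i)\,(Av)_i\,((B-C)v)_i .
\end{equation}
This number is positive because $\xi\ne\one$. It measures how fast a small amount of advocacy raises the growth rate $\lambda$. The next lemma describes the flow near $(\xi,0)$. For $n=1$, the variable $\zeta$ is absent.

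\begin{lemma}\label{lem:nf}
For every integer $k\ge2$, a neighborhood of $(\xi,0)$ in $\R^{2n}$ has $C^k$ coordinates $(r,q,\zeta)\in\R\times\R^n\times\R^{n-1}$, centered at $(\xi,0)$, with the following properties. Put $h=q_1$ and $w=h+r^2$.
\begin{enumerate}
\item System \eqref{eq:sys} reads
\begin{equation}\label{eq:nf}
\dot r=\frac{h+r^2}{m(r,q)},\qquad\dot q=0,\qquad\dot\zeta=L(r,q,\zeta)\zeta .
\end{equation}
Here $m$ and $L$ are $C^k$, $m(0,0)=m_0:=\sqrt{2/\kappa}$, and $\zeta^\top L\zeta\le-c|\zeta|^2$.
\item $\{y=0\}=\{w=0,\ \zeta=0\}$, and $\nabla w=\nabla h=(0,\ell)$ at $(\xi,0)$. Moreover, $\nabla_xw=O(|y|)$, and $w\asymp|y|$ when $y\ge0$.
\item $\lambda(x)=2r/m(r,q)+O(|y|)$.
\item $y=w\,\big(v+O(|r|+|q|)\big)+O(|\zeta|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Let $U_\eta=\{|r|<2\eta,\ |q|<\eta^2,\ |\zeta|<\eta\}$. Fix $\delta>0$ so small that $\overline U_{2\delta}$ lies in the chart, that $\rho^\top x<\theta$ and $|m-m_0|\le m_0/2$ on it, and that
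\begin{equation}\label{eq:exit}
\{z\in\X\cap\overline U_{2\eta}:r\ge\eta,\ w>0\}\subset\X_o\qquad\text{for all }0<\eta\le\delta .
\end{equation}
The last requirement can be met because such points have $0<|y|\le K\eta^2$ by (ii), and hence $\lambda(x)\ge c\eta-K\eta^2>0$ by (iii).

We now transport the conserved coordinate $h$ back along a critical trajectory and identify its gradient.

\begin{proposition}\label{prop:H}
Let $z_c\in\Sigma$, let $z_c(t)=\phi_t(z_c)$ have limit $(\xi,0)$, and let $k\ge2$. There is a $C^k$ function $H$ on a neighborhood $W$ of $z_c$ in $\R^{2n}$ such that:
\begin{enumerate}
\item $\dot H=0$, and a point of $W\cap\X$ lies in $\X_s$, $\Sigma$ or $\X_o$ according as $H<0$, $H=0$ or $H>0$;
\item the limit
\begin{equation}\label{eq:psi}
\psi(z_c)=3\lim_{t\to\infty}\Big(\frac{\partial y(t)}{\partial z}(z_c)\Big)^{\!\top}\ell(\xi)
\end{equation}
exists, and $\nabla H(z_c)=\psi(z_c)\gg0$;
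\item $\psi(z_c)=D\phi_t(z_c)^\top\psi(z_c(t))$ for all $t\ge0$, and $\psi(z_c(t))=\nabla h(z_c(t))\to(0,\ell)$ for large $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $t_0$ such that $z_c(t)\in U_\delta$ for $t\ge t_0$. Along this part of the trajectory $q$ is constant with limit $0$, so $q=0$ and $w=r^2>0$. Thus $r$ increases to $0$, and $\frac{d}{dt}(1/r)=-1/m$ gives
\begin{equation}\label{eq:crit}
r(t)\sim-m_0/t,\qquad|\zeta(t)|=O(e^{-ct}).
\end{equation}
Let $W$ be a ball around $z_c$ on which $y\ne0$ and such that $\phi_{t_0}(W)\subset U_\delta\cap\{r<0\}$. Set $H=h\circ\phi_{t_0}$.

(i) Clearly $\dot H=0$. A point of $\X_+\cap U_\delta$ has $w>0$. If it has $r<0$ and $h\le0$, then $r<-\sqrt{-h}$. By \eqref{eq:nf}, its trajectory stays in $U_\delta$, with $r\to-\sqrt{-h}$ and $\zeta\to0$. The limit has $y=0$ and $\lambda=-2\sqrt{-h}/m$, by Lemma~\ref{lem:nf}(ii) and (iii). If instead $h>0$, then $r$ reaches $\delta$ and \eqref{eq:exit} applies.

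(ii), (iii) Fix a vector $d\ge0$. Primes denote derivatives with respect to the initial condition, at $z_c$ and in the direction $d$. For $t\ge t_0$, the vector $q'$ is constant and $h'=\nabla H(z_c)^\top d$. The function $f=\dot r=r^2/m(r,0)$ solves the homogeneous part of the variational equation for $r'$. Therefore
\[
\frac{d}{dt}\Big(\frac{r'}{f}\Big)=\frac{h'/m+O(r^2)}{f}=\frac{h'}{r^2}+O(1).
\]
By \eqref{eq:crit}, $r'/f=h't^3/(3m_0^2)+o(t^3)$ and $f\sim m_0/t^2$. Hence $r'=h't/(3m_0)+o(t)$, and
\begin{equation}\label{eq:third}
w'=h'+2rr'\longrightarrow h'/3 .
\end{equation}
Next,
\[
\dot\zeta'=L\zeta'+O(|\zeta|)\big(|r'|+|q'|+|\zeta'|\big),
\]
so $\zeta'$ is bounded and $x'=O(t)$. By Lemma~\ref{lem:nf}(ii), $\nabla_xw=O(t^{-2})$ and $\nabla_yw\to\ell\gg0$. Since $y'\ge0$ by Proposition~\ref{prop:basic}(iii), we obtain
\[
w'=\nabla_xw^\top x'+\nabla_yw^\top y'=O(1/t)+(1+o(1))\,\ell^\top y' .
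\]
Comparison with \eqref{eq:third} gives $3\ell^\top y'\to h'$. Taking for $d$ the coordinate vectors, we see that \eqref{eq:psi} exists and that $\nabla H(z_c)=\psi(z_c)\ge0$.

The same argument applies at each point $z_c(t)$, and for $t\ge t_0$ it gives $\psi(z_c(t))=\nabla h(z_c(t))$. Together with the chain rule in \eqref{eq:psi}, this proves (iii). For large $t$, the $x$-part of $\psi(z_c(t))$ is nonnegative and its $y$-part is at least $\ell/2$. Hence
\[
\psi(z_c)\ge\tfrac12\,(\partial y(t)/\partial z)^\top\ell\gg0
\]
by Proposition~\ref{prop:basic}(iii).
\end{proof}

The function $H$ may depend on the chart, but $\kappa$ and $\psi(z_c)$ do not. They are determined by one trajectory and its variational equation.

\section{Asymptotic and Transient Behavior}\label{sec:beh}
In this section, the objects $\xi,\ell,v,\kappa$ attached to a point $z_c\in\Sigma$ are those of its limit $(\xi,0)$.

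\subsection{Asymptotic Behavior}

\begin{theorem}\label{thm:asym}
Under Assumption~\ref{ass}, every trajectory in $\X$ converges. The set $\Sigma$ is nonempty and is the boundary, relative to $\X_+$, of both $\X_s$ and $\X_o$. For every $z_c\in\Sigma$:
\begin{enumerate}
\item for every finite $k$, the set $\Sigma$ coincides near $z_c$ with the intersection of $\X$ and a $C^k$ hypersurface whose normal at $z_c$ is $\psi(z_c)\gg0$;
\item a point $z\in\X_+\setminus\{z_c\}$ lies in $\X_o$ if $z\ge z_c$, and in $\X_s$ if $z\le z_c$;
\item along the trajectory of $z_c$, we have $t^2y(t)\to2v/\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Convergence and $\Sigma\ne\emptyset$ were shown in Section~\ref{sec:basic}, and (i) follows from Proposition~\ref{prop:H}.

If $z\ge z_c$ and $z\ne z_c$, then $H(z_c+a(z-z_c))>0$ for small $a>0$. So $z$ dominates a point of $\X_o$ and belongs to $\X_o$. If $z\le z_c$ and $z\ne z_c$, then $z\notin\X_o$ by monotonicity, and $z\notin\Sigma$ by the case just treated. This proves (ii).

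In particular, the points $(1-a)z_c$ lie in $\X_s$ and the points $(1-a)z_c+a(\one,\one)$ lie in $\X_o$ for $0<a<1$. As both sets are relatively open, $\Sigma$ is the boundary of each. Finally, (iii) follows from \eqref{eq:crit} and Lemma~\ref{lem:nf}(iv).
\end{proof}

Thus an increasing family of seeds meets $\Sigma$ at most once, and the critical mass is well defined however the seed is spread over the communities.

\subsection{Transient Behavior}
We come to the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Let $z_\varepsilon\in\X$, $0\le\varepsilon\le\varepsilon_0$, be a $C^\infty$ curve with $z_0=z_c\in\Sigma$ and
\[
\Delta:=\psi(z_c)^\top\frac{dz_\varepsilon}{d\varepsilon}\Big|_{\varepsilon=0}>0 .
\]
The latter condition holds whenever the initial tangent is nonnegative and nonzero.
\begin{enumerate}
\item There are real numbers $c_0,c_1,\dots$ such that, for every $j\ge0$ and as $\varepsilon\downarrow0$,
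\begin{equation}\label{eq:main}
T(z_\varepsilon)=\pi\sqrt{\frac{2}{\kappa\Delta\varepsilon}}+\sum_{i=0}^{j-1}c_i\,\varepsilon^{i/2}+O(\varepsilon^{j/2}).
\end{equation}
\item Let $y_\varepsilon(t)$ be the advocacy along the trajectory of $z_\varepsilon$. Uniformly for $\tau$ in compact subsets of $(0,1)$,
\[
\frac1\varepsilon\,y_\varepsilon\big(\tau T(z_\varepsilon)\big)\longrightarrow\frac{\Delta}{\sin^2(\pi\tau)}\,v .
\]
\end{enumerate}
Moreover, for every compact set $\mathcal K\subset\X_+$,
\begin{equation}\label{eq:uniform}
1+T(z)\asymp\dist(z,\Sigma)^{-1/2},\qquad z\in\mathcal K\cap\X_o,
\end{equation}
with constants depending on $\mathcal K$, $\theta$ and the model parameters.
\end{theorem}

\begin{proof}
Fix $k\ge2$, take a chart of class $C^{3k}$, and let $t_0,W,H$ be as in Proposition~\ref{prop:H}. We first show that there are $C^k$ functions $P,R$ near $z_c$, with $P(z_c)=\pi m_0$, such that
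\begin{equation}\label{eq:PR}
T(z)=\frac{P(z)}{\sqrt{H(z)}}+R(z)+O\big(H(z)^{k-1/2}\big)
\end{equation}
for all $z\in\X_o$ close to $z_c$. We split the trajectory into three stages.

\emph{Approach.} At time $t_0$ the state has coordinates $(r_0,q,\zeta_0)$, which are $C^{3k}$ functions of $z$. As $z\to z_c$, we have $q\to0$, while $r_0$ stays negative and bounded away from $0$. Also $h=H(z)>0$.

\emph{Bottleneck.} By Taylor's formula in $r$,
\[
m(r,q)=\sum_{i<2k}\mu_i(q)r^i+r^{2k}\tilde m(r,q),
\]
with $\mu_i$ and $\tilde m$ of class $C^k$. Each $r^{2i}-(-h)^i$ is a polynomial multiple of $h+r^2$. Hence
\[
m(r,q)=a(q)+b(q)r+(h+r^2)\,\bar m(r,q)+O(h^k),
\]
where $a,b,\bar m$ are $C^k$ and $a(0)=m_0$. By \eqref{eq:nf}, the time needed to go from $r_0$ to $\delta$ is
\begin{align*}
\int_{r_0}^{\delta}\frac{m(r,q)}{h+r^2}\,dr={}&\frac{\pi a}{\sqrt h}-\frac{a}{\sqrt h}\Big(\arctan\frac{\sqrt h}{\delta}+\arctan\frac{\sqrt h}{|r_0|}\Big)\\
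&+\frac b2\ln\frac{h+\delta^2}{h+r_0^2}+\int_{r_0}^{\delta}\bar m\,dr+O(h^{k-1/2}).
\end{align*}
The function $h^{-1/2}\arctan(\sqrt h/s)$ extends analytically across $h=0$ for $s>0$. So the second, third and fourth terms on the right are $C^k$ functions of $z$ near $z_c$.

\emph{Outbreak.} The trajectory arrives at $(\delta,q,\zeta)$ with $|\zeta|\le\delta e^{-c/\sqrt h}$, and $\rho^\top x<\theta$ up to that time. As $z\to z_c$ within $\X_o$, the arrival point tends to the point $\bar z$ with coordinates $(\delta,0,0)$. Hence $\bar z\in\X$, and $\bar z\in\X_o$ by \eqref{eq:exit}. When the trajectory of $\bar z$ reaches the level $\theta$, it has $y\gg0$ and $x\ne\one$, so $\rho^\top\dot x>0$. By the implicit function theorem, $T$ agrees on $\X$ near $\bar z$ with a smooth function $\bar T$. The last stage therefore lasts $\bar T(\delta,q,0)+O(e^{-c/\sqrt h})$. Adding the three durations gives \eqref{eq:PR}, with $P=\pi a(q)$.

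(i) The function $H(z_\varepsilon)/\varepsilon$ is $C^k$ up to $\varepsilon=0$, where it equals $\Delta$ by Proposition~\ref{prop:H}(ii). By \eqref{eq:PR},
\[
T(z_\varepsilon)=\varepsilon^{-1/2}P_1(\varepsilon)+R_1(\varepsilon)+O(\varepsilon^{k-1/2}),
\]
with $P_1,R_1$ of class $C^k$ and $P_1(0)=\pi m_0/\sqrt\Delta$. Taylor expansion gives \eqref{eq:main} for $j\le2k-1$. Since $k$ is arbitrary and the coefficients of an asymptotic expansion are unique, (i) follows.

(ii) Along the trajectory of $z_\varepsilon$ we have $h\sim\Delta\varepsilon$ and $m=m_0+O(|r|+\varepsilon)$. Uniformly for bounded $s$, the value $r=s\sqrt h$ is thus reached at time
\[
\frac{m_0}{\sqrt h}\Big(\frac\pi2+\arctan s\Big)+O\Big(\ln\frac1\varepsilon\Big).
\]
As $r$ is increasing, (i) shows that $r/\sqrt h\to-\cot(\pi\tau)$ at time $\tau T(z_\varepsilon)$. Hence $w/h\to1/\sin^2(\pi\tau)$. At that time $|\zeta|=O(e^{-c/\sqrt\varepsilon})$, and Lemma~\ref{lem:nf}(iv) gives the claim.

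It remains to prove \eqref{eq:uniform}. Let $z\in\X_o$ be near a point $z_c\in\Sigma$. Since $H$ is Lipschitz and vanishes on $\Sigma\cap W$, we have $H(z)\le K\dist(z,\Sigma)$. Conversely, for $s$ near $1$ the derivative of $s\mapsto H(sz)$ is at least $\frac12\psi(z_c)^\top z_c>0$. So $H(sz)=0$ for some $s\in[1-KH(z),1)$. This point lies in $\X$, hence in $\Sigma$. Thus $H(z)\asymp\dist(z,\Sigma)$, and \eqref{eq:PR} gives \eqref{eq:uniform} near $z_c$. Near a point of $\X_o$, both sides of \eqref{eq:uniform} are bounded above and away from zero. Near a point of $\X_s$ there is nothing to prove. Compactness completes the argument.
\end{proof}

Item (ii) shows that the trough of advocacy occurs asymptotically halfway through the incubation. Its depth determines the duration, since $T(z_\varepsilon)^2\,\one^\top y_\varepsilon(T(z_\varepsilon)/2)\to2\pi^2/\kappa$.

We now return to \eqref{eq:scalar} with $\beta>\gamma$, where $y^*=1-\gamma/\beta$. The orbits considered in \cite{wang} are the graphs of
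\[
g_\varepsilon(x)=g_0(x)+\varepsilon(1-x)^\beta,
\]
where $g_0$ solves $(1-x)g_0'=\beta(x-g_0)-\gamma$ with $g_0(\gamma/\beta)=0$. For small $\varepsilon\ge0$, the function $g_\varepsilon$ is strictly convex \cite[Lemma 4.1]{wang}. Let $\hat x_\varepsilon$ be its minimizer, and let $t_\varepsilon^\pm$ be the times at which $x=\hat x_\varepsilon\pm\sqrt\varepsilon$.

\begin{corollary}\label{cor}
Consider \eqref{eq:scalar} with $\beta>\gamma$, and put $\nu=(y^*)^{\beta+1}$. Fix $x_0<\gamma/\beta$ with $g_0(x_0)<x_0$. For the initial condition $(x_0,g_\varepsilon(x_0))$, as $\varepsilon\downarrow0$,
\[
T=\pi\sqrt{\frac{2}{\beta\nu\varepsilon}}+c_0+O(\sqrt\varepsilon),\qquad
t_\varepsilon^+-t_\varepsilon^-=2\sqrt{\frac{2}{\beta\nu\varepsilon}}\,\arctan\sqrt{\frac{\beta}{2\nu}}+O(\sqrt\varepsilon).
\]
\end{corollary}

\begin{proof}
The equation for $g_0$ gives $g_0'(\gamma/\beta)=0$ and $g_0''(\gamma/\beta)=\beta/y^*$. So $\hat x_\varepsilon$ is analytic in $\varepsilon$, and $g_\varepsilon(\hat x_\varepsilon)=(y^*)^\beta\varepsilon+O(\varepsilon^2)$. The point $(x_0,g_0(x_0))$ converges to $(\gamma/\beta,0)$, so it lies in $\Sigma$, with $\kappa=\beta y^*$.

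By Theorem~\ref{thm:main}(ii), the advocacy has a local minimum in time with value $(\Delta+o(1))\varepsilon$. This value must be $g_\varepsilon(\hat x_\varepsilon)$, so $\Delta=(y^*)^\beta$. The first formula is now \eqref{eq:main} with $j=1$.

For the second, put $\eta=\sqrt\varepsilon$ and $x=\hat x_\varepsilon+\eta s$. Then
\[
\eta\,(t_\varepsilon^+-t_\varepsilon^-)=\int_{-1}^1\frac{ds}{Q(\eta,s)},\qquad
Q(\eta,s)=\frac{(1-\hat x_{\eta^2}-\eta s)\,g_{\eta^2}(\hat x_{\eta^2}+\eta s)}{\eta^2}.
\]
The function $Q$ is analytic near $\{0\}\times[-1,1]$, with $Q(0,s)=\nu+\beta s^2/2$ and $Q(-\eta,-s)=Q(\eta,s)$. The integral is therefore even in $\eta$, and equals its value at $\eta=0$ up to $O(\eta^2)$.
\end{proof}

The second formula does not involve $x_0$, so it holds for all the initial conditions of \cite[Theorem 5.3]{wang}. The lower bound proved there is asymptotic to $2y^*(\nu+\beta/2)^{-1}\varepsilon^{-1/2}$. The true constant $\int_{-1}^1(\nu+\beta s^2/2)^{-1}ds$ is larger by a factor exceeding $1/y^*$.

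\subsection{Finite Populations}
A finite population cannot remain arbitrarily close to $\Sigma$. Suppose that the shares $\rho_i$ are rational, and let $N\to\infty$ through values for which each community size $\rho_iN$ is an integer. Individuals change state at the rates of Section~\ref{sec:model}. The vector of fractions $Z^N=(X^N,Y^N)$ is then a Markov chain in $\X$. It jumps by $\chi_{ij}/(\rho_iN)$ at rate $\rho_iN\alpha_{ij}(Z^N)$, where $e_i$ is the $i$th coordinate vector and
\[
\begin{array}{c|cccc}
j&1&2&3&4\\\hline
\chi_{ij}&(e_i,0)&(e_i,e_i)&(0,e_i)&(0,-e_i)\\
\alpha_{ij}&(1-x_i)((A-C)y)_i&(1-x_i)(Cy)_i&(x_i-y_i)(By)_i&\gamma_iy_i
\end{array}
\]
The drift $\sum_{i,j}\alpha_{ij}\chi_{ij}$ is the vector field of \eqref{eq:sys}. Let $T^N=\inf\{t:\rho^\top X^N(t)\ge\theta\}$, with $\inf\emptyset=\infty$. For $z_c\in\Sigma$, put
\begin{equation}\label{eq:sigma}
\sigma^2=\sum_{i,j}\frac1{\rho_i}\int_0^\infty\alpha_{ij}(z_c(t))\,\big(\psi(z_c(t))^\top\chi_{ij}\big)^2\,dt .
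\end{equation}
This is finite because $\alpha_{ij}(z_c(t))=O(t^{-2})$ and $\psi(z_c(t))$ is bounded. The terms with $j=4$ show that it is positive.

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{ass} hold and let $z_c\in\Sigma$. Let $Z^N(0)$ be deterministic, with $\sqrt N(Z^N(0)-z_c)\to d\in\R^{2n}$. Let $\Xi$ be Gaussian with mean $\psi(z_c)^\top d$ and variance $\sigma^2$. Then
\[
\mathbb P(T^N<\infty)\longrightarrow\mathbb P(\Xi>0).
\]
The law of $N^{-1/4}T^N$ given $T^N<\infty$ converges weakly to the law of $\pi\sqrt{2/(\kappa\Xi)}$ given $\Xi>0$.
\end{theorem}

\begin{proof}
We use two theorems of Kurtz \cite[Chapter 11, Section 2]{ek}. First, if $Z^N(0)\to z$, then $Z^N(t)\to\phi_t(z)$ in probability, uniformly on bounded intervals. Second, under the present hypothesis, $\sqrt N(Z^N(t)-z_c(t))$ converges in law to $\Lambda(t)$, where
\[
d\Lambda=J(z_c(t))\Lambda\,dt+\sum_{i,j}\chi_{ij}\sqrt{\alpha_{ij}(z_c(t))/\rho_i}\;d\mathcal W_{ij},\qquad\Lambda(0)=d,
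\]
and the $\mathcal W_{ij}$ are independent Brownian motions.

Fix a large time $t_1$ and put $\eta=|r(z_c(t_1))|$. By \eqref{eq:crit}, $\eta\to0$ as $t_1\to\infty$, and we may assume that $\eta\le\min(\delta,2^{-8})$ and $|\zeta(z_c(t_1))|\le\eta/2$. Below, $K$ and the constants in $O(\cdot)$ do not depend on $N$ or $t_1$. The symbol $o(1)$ refers to $N\to\infty$ with $t_1$ fixed, in probability when the quantity is random.

\emph{Step 1: the invariant becomes Gaussian.} With probability $1-o(1)$ we have $Z^N(t_1)\in U_\eta$, and we work on this event. Put $h_1=h(Z^N(t_1))$ and $\Xi_N=\sqrt N\,h_1$. By Proposition~\ref{prop:H}(iii), $\Xi_N$ converges in law to $\psi(z_c(t_1))^\top\Lambda(t_1)$, and $\psi(z_c(t))$ solves the adjoint equation $\dot\psi=-J^\top\psi$. The limit is therefore Gaussian, with mean $\psi(z_c)^\top d$ and variance given by \eqref{eq:sigma} with the integral stopped at $t_1$.

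\emph{Step 2: the invariant then barely moves.} Let $S$ be the first time after $t_1$ at which $Z^N\notin U_\eta$. For a $C^2$ function $f$ on $\overline U_{2\delta}$, write $\dot f$ for its derivative along \eqref{eq:sys}, and set
\[
E_f(t)=f(Z^N(t))-f(Z^N(t_1))-\int_{t_1}^t\dot f(Z^N(s))\,ds,\qquad t_1\le t\le S .
\]
All the $\alpha_{ij}$ are $O(|y|)=O(w)$. Put $I=\int_{t_1}^Sw(Z^N(s))\,ds$. By Dynkin's and Taylor's formulas, $E_f$ is the sum of an integral whose integrand is $O(w/N)$ and a martingale whose predictable quadratic variation is $O(I/N)$.

For $f=r$ and large $N$, the total drift is at least $w/(2m_0)$, while $r$ changes by at most $5\eta$ up to time $S$. Optional stopping and monotone convergence give $\mathbb EI\le K\eta$. Doob's inequality then yields
\[
\mathbb E\sup_{t_1\le t\le S}|E_f(t)|\le K\sqrt{\eta/N}
\]
for $f=r,q_1,\dots,q_n,|\zeta|^2$. Recall that $\dot r\ge0$, $\dot q=0$ and $\frac d{dt}|\zeta|^2\le0$ in $\X\cap U_\eta$. By Markov's inequality, outside an event of probability $K\eta^{1/4}+o(1)$,
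\begin{equation}\label{eq:good}
|h(Z^N(t))-h_1|\le\eta^{1/4}N^{-1/2},\qquad|E_r(t)|\le N^{-1/3}\qquad(t_1\le t\le S),
\end{equation}
and the chain can leave $U_\eta$ only through the face $r=2\eta$. We discard this event. We also discard the event $|\Xi_N|<\eta^{1/8}$, which has probability $O(\eta^{1/8})+o(1)$ by Step 1.

\emph{Step 3: a negative invariant prevents the outbreak.} If $\Xi_N\le-\eta^{1/8}$, then $h\le-\frac12\eta^{1/8}N^{-1/2}$ up to time $S$. Since $w\ge0$, this forces $r^2\ge\frac12\eta^{1/8}N^{-1/2}$. The jumps of $r$ are $O(1/N)$, so $r$ remains negative for large $N$. Thus $S=\infty$. As $\rho^\top x<\theta$ on $U_\eta$ and $X^N$ is non-decreasing, $T^N=\infty$.

\emph{Step 4: a positive invariant fixes the passage time.} Suppose that $\Xi_N\ge\eta^{1/8}$, and put $\tilde r=r(Z^N)-E_r$. This function is absolutely continuous, with derivative $(h+(\tilde r+E_r)^2)/m$. By \eqref{eq:good}, $|h-h_1|\le\eta^{1/8}h_1$ and $E_r/\sqrt{h_1}=o(1)$ uniformly in time. Also $m=m_0(1+O(\eta))$. Hence, up to time $S$,
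\[
\frac{d\tilde r}{dt}=\big(1+O(\eta^{1/8})+o(1)\big)\,\frac{h_1+\tilde r^2}{m_0}.
\]
So $\arctan(\tilde r/\sqrt{h_1})$ increases at rate $(1+O(\eta^{1/8})+o(1))\sqrt{h_1}/m_0$, which forces $S<\infty$. Meanwhile $\tilde r$ goes from $-\eta+o(1)$ to $2\eta+o(1)$, and $h_1=o(1)$. The arctangent thus increases by $\pi+o(1)$ in total, and
\begin{equation}\label{eq:S}
N^{-1/4}S=\big(1+O(\eta^{1/8})\big)\,\pi m_0\,\Xi_N^{-1/2}+o(1).
\end{equation}
The point $Z^N(S)$ lies in the compact set $\{z\in\X\cap\overline U_{2\eta}:r\ge2\eta,\ |q|\le\eta^2\}$, which is contained in $\X_o$ by \eqref{eq:exit}. There is a time $t_2$ by which every solution of \eqref{eq:sys} from this set has $\rho^\top x\ge(1+\theta)/2$. By compactness, Kurtz's law of large numbers is uniform over initial points in this set. The strong Markov property then gives $S\le T^N\le S+t_2$, outside an event of probability $o(1)$.

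Thus, outside an event of probability $O(\eta^{1/8})+o(1)$, the time $T^N$ is finite exactly when $\Xi_N>0$, and it then satisfies \eqref{eq:S} in place of $S$. Letting $N\to\infty$ and then $t_1\to\infty$ proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{ass}, incubation on a network follows the same asymptotic law as in a well-mixed population. To leading order, the network affects the incubation time only through the number $\kappa$ and the vector $\psi$. The entries of $\psi$ rank the communities by how much an extra supporter or advocate shortens a long incubation. In a finite population started at the threshold, the same quantities determine the outbreak probability and a delay of order $N^{1/4}$.

Our constants depend on the network, and we have not considered a growing number of communities. The proofs use strong connectivity to make the critical eigenvalue simple, so reducible networks require another argument. Convergence of the conditional mean of $N^{-1/4}T^N$ is also left open.

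\appendix
\section{Proof of Lemma~\ref{lem:nf}}
We use the reduction theorem \cite[Chapter 5]{sstc}, which straightens a center manifold together with the strong stable foliation. It states the following. Suppose that the linearization of a $C^\infty$ vector field at an equilibrium has no eigenvalue with positive real part. Then, for every finite $j$, there are local $C^j$ coordinates $(p,\zeta)$ centered at the equilibrium in which
\[
\dot p=G(p),\qquad\dot\zeta=L(p,\zeta)\zeta .
\]
Here $G$ and $L$ are $C^j$, the matrix $DG(0)$ carries the eigenvalues on the imaginary axis, and $L(0,0)$ is Hurwitz.

By \eqref{eq:J},
\[
J(x,0)=\begin{pmatrix}0&[\one-x]A\\0&M(x)\end{pmatrix}.
\]
At $x=\xi$, the eigenvalue $0$ has multiplicity $n+1$ and generalized eigenspace $\R^n\times\R v$. All other eigenvalues have negative real part. The theorem thus applies with $p\in\R^{n+1}$. The constructions below lose a bounded number of derivatives, so we take $j$ sufficiently larger than $k$, and we shrink the neighborhood as needed. After a linear change of $\zeta$, we have $\zeta^\top L\zeta\le-c|\zeta|^2$.

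\emph{Dividing out the equilibria.} The points with $y=0$ are equilibria, so they satisfy $\zeta=0$. They form a hypersurface in $p$-space, which we write as $\{w(p)=0\}$ with $dw\ne0$. Since $G$ vanishes there, $G=wV$ for a vector field $V(p)$. Let $u=Vw$ be the derivative of $w$ along $V$. Then
\begin{equation}\label{eq:uw}
\dot w=uw,\qquad\dot u=(Vu)\,w .
\end{equation}

Regard $w$ and $u$ as functions of $(x,y)$. As $w(x,0)=0$, we have $\nabla w(x,0)=(0,\omega(x))$ with $\omega(x)\ne0$. Differentiating the first identity of \eqref{eq:uw} at $(x,0)$ gives
\[
\omega(x)^\top M(x)=u(x,0)\,\omega(x)^\top .
\]
The number $u(\xi,0)$ is the trace of $DG(0)=V(0)\,dw(0)$, so it is zero. Hence $\omega(\xi)$ is a multiple of $\ell$. We multiply $w$ by a constant so that $\omega(\xi)=\ell$. For $x$ near $\xi$, the vector $\omega(x)$ is then a positive left eigenvector of $M(x)$. Therefore
\begin{equation}\label{eq:ulambda}
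u(x,0)=\lambda(x).
\end{equation}
Since $w(x,0)=0$ and $\nabla_yw$ is close to $\ell\gg0$, we also have $\nabla_xw=O(|y|)$, and $w\asymp|y|$ for $y\ge0$.

Differentiating the second identity of \eqref{eq:uw} at $(\xi,0)$ gives $du\,J(\xi,0)=(Vu)(0)\,dw$. Apply both sides to $(0,v)$. Since $J(\xi,0)(0,v)=([\one-\xi]Av,0)$ and $\ell^\top v=1$, equations \eqref{eq:ulambda} and \eqref{eq:kappa} yield
\[
(Vu)(0)=\kappa>0 .
\]

\emph{Choice of coordinates.} The field $V$ is thus transversal to the hypersurface $\{u=0\}$. Take flow-box coordinates $(s,q)\in\R\times\R^n$ on $p$-space with $V=\partial_s$ and $\{s=0\}=\{u=0\}$. Then $\partial_sw(0,q)=0$ and $\partial_s^2w(0,0)=\kappa$. By Taylor's formula,
\[
w=h(q)+s^2b(s,q),\qquad b(0,0)=\kappa/2 .
\]
As $dh(0)=dw(0)\neq0$, we can choose $q$ so that $h=q_1$. Replace $s$ by $r=s\sqrt{b(s,q)}$, and put $m=1/\partial_sr$. Then
\[
w=h+r^2,\qquad\dot r=w/m,\qquad\dot q=0,\qquad m(0,0)=\sqrt{2/\kappa}.
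\]
This completes the proof of (i) and (ii). Moreover, $u=\partial_sw=2r/m$, so \eqref{eq:ulambda} gives (iii).

Finally, on $\{\zeta=0\}$ the vector $y$ vanishes where $w$ does. So $y=w\,Y(r,q)$ there, with $Y$ of class $C^1$. The tangent space of $\{\zeta=0\}$ at $(\xi,0)$ is the generalized eigenspace $\R^n\times\R v$. Evaluating $dy=Y(0,0)\,dw$ on $(0,v)$ gives $Y(0,0)=v$. Since $y$ is Lipschitz in $\zeta$, (iv) follows. \qed

\end{document}
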